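# Learning Dynamic Treatment Regimes with Many Treatments in Unknown Groups: Minimax and Polynomial-Time Rates via a Relaxed Tournament

Claude

*Autonomous unpublished manuscript*

## Abstract

Fusing similar treatments helps to learn a treatment rule when many options are available. This paper studies how much fusion can achieve when treatment is given in $T$ stages. Each stage offers $M$ treatments that form at most $K$ unknown groups of interchangeable treatments. The covariate path takes $d$ values and the reward is bounded. The groups need not be separated, the propensity scores are unknown, and positivity is required only of groups, each having propensity at least $\kappa$. For fixed $T\ge2$, $K\ge3$ and $\kappa\le1/4$, we prove that the minimax regret from $n$ unconfounded trajectories is of order $\min\{1,\sqrt{(d+M)/n}\}$. We then give a single convex program, solvable in polynomial time, with regret $O\big(\sqrt{(d+\sqrt{dM^T})\log n/n}\big)$. It is a semidefinite relaxation of a tournament between candidate models. Finally, under the noisy XOR conjecture and with $d,n$ growing as powers of $M$, no polynomial-time method improves this rate, capped at one, by a power of $M$. This holds even in a uniformly randomized trial.

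## 1 Introduction

Patients with chronic diseases often receive several successive lines of therapy. A Dynamic Treatment Regime (DTR) chooses each treatment from the patient's history, with the aim of maximizing the expected final reward [4]. When each stage offers many drugs, the number of treatment sequences quickly exceeds the number of patients.

Regimes can be learned by regression [4], by inverse probability weighting [5], or by pessimistic planning in a fitted model [6, 7]. In a large treatment space, each approach needs additional structure. For one stage, Ma, Zeng and Liu [1] proposed to discover groups of equivalent treatments through a convex fusion problem. They left the extension to several stages open.

**Problem description.** With $T$ stages, $M$ treatments per stage and $d$ covariate paths, there are $dM^T$ combinations of covariates and treatments. Known groups would reduce this number to $dK^T$. We ask two questions. *(1) How many patients are needed when the groups are unknown, and some treatments are rarely or never prescribed? (2) Does a computationally efficient method need more patients?*

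Several stages bring a difficulty that one stage does not. Two drugs may differ only through their interaction with later drugs, whose groups are also unknown. No single stage then reveals its own grouping.

**Related work and our method.** In one stage, [1] and [3] showed that the oracle estimator is a local minimizer of a fusion criterion when the groups are separated, and [2] learned the partition and the rule jointly. Off-policy evaluation can exploit action embeddings when they are given [8]. For several stages, the pessimistic method of Uehara and Sun [6] can be applied to the class of all grouped models. This gives the upper bound in our Theorem 1 up to logarithms, but it searches exponentially many partitions.

Barak and Moitra [9] found a square-root barrier for completing a tensor from uniformly sampled entries, and linked it to random XOR. Han et al. [10] found a computational gap for fully observed tensor block models with separated groups. In our problem, the sampling law is unknown, the covariates respond to treatment, and the goal is a decision. Bounding the excess squared loss of a convex relaxation by its Rademacher average, and converting that loss to regret, would give only the rate $n^{-1/4}$.

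To obtain $n^{-1/2}$, we relax the comparison between pairs of models. Our method, Fusion by a RElaxed Tournament (FRET), combines pessimism [6] with the minimum distance tests of Yatracos [14], which were used for transition models in [15]. Hopkins [16] earlier used a semidefinite relaxation of a median-of-means procedure for mean estimation. Our Rademacher bound adapts arguments for refuting semirandom XOR [11, 12, 13].

**Contribution.** Fix $T\ge2$, $K\ge3$ and a group-level positivity constant $\kappa\le1/4$. Assume finite covariates, bounded rewards and no unmeasured confounding. (1) We determine the minimax regret up to constants. The required sample size is proportional to $d+M$. (2) We show that FRET runs in polynomial time and has root-$n$ regret with effective dimension $d+\sqrt{dM^T}$, up to one logarithm. It uses no propensity scores, needs no separation, and tolerates approximate groups. (3) Under the noisy XOR conjecture, we show that the exponents in this rate are optimal for polynomial-time methods. The lower bound concerns regret, so it also covers methods that never try to recover the groups.

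## 2 Methodology

We observe $n$ independent copies of $O=(X_1,A_1,\dots,X_T,A_T,Y)$. Here $A_t\in[M]=\{1,\dots,M\}$, each $X_t$ lies in a finite set $\mathcal X_t$, and $d=\prod_{t\le T}|\mathcal X_t|$. We take $Y=X_{T+1}\in\{0,1\}$, since a reward in $[0,1]$ can be replaced by a Bernoulli draw with that mean.

Write $h_t=(x_{1:t},a_{1:t})$, with $h_0$ empty. Let $P_t(\cdot|h_t)$ be the law of the next covariate, or of the reward when $t=T$, under treatments $a_{1:t}$. Let $\mu_t$ be the propensity score. Under consistency and sequential unconfoundedness,

$$\Pr(O=o)=\prod_{t=0}^TP_t(x_{t+1}|h_t)\prod_{t=1}^T\mu_t(a_t|h_{t-1},x_t).\tag{1}$$

A regime $\pi$ consists of probabilities $\pi_t(a_t|h_{t-1},x_t)$. Put $\omega^\pi(h_T)=\prod_t\pi_t(a_t|h_{t-1},x_t)$. Its value is

$$\mathcal V_P(\pi)=\sum_{h_T}\omega^\pi(h_T)\prod_{t=0}^TP_t(x_{t+1}|h_t),\qquad x_{T+1}=1,\tag{2}$$

and its regret is $\operatorname{Reg}(\pi)=\max_{\pi'}\mathcal V_P(\pi')-\mathcal V_P(\pi)$.

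A *candidate model* $f$ assigns values to two kinds of variables:

- a label $z_{t,a}\in[K]$ for each stage $t$ and treatment $a$;
- a number $\theta_t(x|x_{1:t},k_{1:t})\in\{0,\frac1{2dn},\frac2{2dn},\dots,1\}$ for each $0\le t\le T$, each $x\in\mathcal X_{t+1}$, each $x_{1:t}$ and each $k_{1:t}\in[K]^t$.

Its predictions are $f_t(x|h_t)=\theta_t(x|x_{1:t},z_{1,a_1},\dots,z_{t,a_t})$. They are not required to sum to one. Define $\mathcal V_f(\pi)$ by (2) with $f$ in place of $P$.

We score a challenger $f'$ against a candidate $f$ by

$$\psi(f,f';O)=\sum_{t=0}^T\sum_{x\in\mathcal X_{t+1}}\mathbb I\big[f'_t(x|H_t)>f_t(x|H_t)\big]\big(\mathbb I[X_{t+1}=x]-f_t(x|H_t)\big).\tag{3}$$

If $f$ is the truth, this score has mean zero for every challenger. If $f'$ is the truth, its mean is the expected probability mass that $f$ omits, summed over stages. The propensities do not appear in (3).

Let $\mathcal L_0$ be the set of expectation operators of distributions on candidates. Let $\Psi(L,L';O)$ be the mean of $\psi(f,f';O)$ when $f$ and $f'$ are drawn independently according to $L$ and $L'$. With $\mathbb E_n$ the sample average, the *exact tournament* is

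$$\max_{\pi,\,L'}\ \min_L\ \Big\{\Phi(\pi,L';L):=L[\mathcal V_f(\pi)]+\lambda\,\mathbb E_n\Psi(L,L';O)\Big\},\tag{4}$$

where $L,L'\in\mathcal L_0$. The minimizer looks for models in which the regime does badly. It pays a penalty whenever the challenger shows that these models misfit the data.

## 3 Algorithm for FRET

**Relaxing the distributions on candidates.** A polynomial of degree at most $j$ is a linear combination of products of at most $j$ indicators $\mathbb I[\text{variable}=\text{value}]$. Set $r=2T+1$. Let $\mathcal L$ be the set of linear functionals on polynomials of degree at most $2r$ such that

$$L[1]=1,\qquad L[\varphi^2]\ge0\quad\text{whenever }\deg\varphi\le r.$$

These are the pseudo-expectations of the moment hierarchy [18]. Every genuine expectation defines one.

Call $\varphi(f)$ *local* if it can be evaluated by reading at most $r$ variables, each chosen in light of the values already read. A local function has degree at most $r$. The square root of a nonnegative local function is local, so

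$$L[\varphi]\ge0\quad\text{for every nonnegative local }\varphi\text{ and every }L\in\mathcal L.\tag{5}$$

The $T+1$ predictions along one trajectory are determined by $T$ labels and then $T+1$ numbers. Every function of these predictions is therefore local. In particular, $L[\mathcal V_f(\pi)]$ is defined, and $q^L_{t,x,h}(v)=L\big[\mathbb I[f_t(x|h)=v]\big]$ is a probability distribution on the grid. We extend $\Psi$ to $\mathcal L\times\mathcal L$ by

$$\Psi(L,L';O)=\sum_{t,x}\sum_{v<v'}q^L_{t,x,H_t}(v)\,q^{L'}_{t,x,H_t}(v')\big(\mathbb I[X_{t+1}=x]-v\big).$$

The relaxation retains the whole distribution of each prediction. A challenger can thus measure absolute error directly, without passing through squared error.

**Solving the relaxed tournament.** The weights $\omega^\pi$ form a polytope, known as the sequence form [17]. The objective in (4) is bilinear in $(\omega^\pi,L')$ and $L$. Hence (4) is a convex problem.

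> **Algorithm 1: FRET**
>
> **Step 1.** Given $K$ and $\kappa$, set $\lambda=\lceil\kappa^{-T}\rceil$.
>
> **Step 2.** Find $(\widehat\omega,\widehat L)$ within $1/n$ of the maximum in (4), with both $L$ and $L'$ ranging over $\mathcal L$.
>
> **Step 3.** Return the regime $\widehat\pi$ with weights $\widehat\omega$.

Appendix A gives the computational details.

## 4 Theoretical properties

Throughout, $K\ge2$ and $C$ denotes a universal constant that may change between occurrences.

**Assumption 1.** There are maps $g_t:[M]\to[K]$ and transition laws $p_t(\cdot|h_t)$ that depend on $a_{1:t}$ only through $g_1(a_1),\dots,g_t(a_t)$, such that $\mathrm{TV}\big(P_t(\cdot|h_t),p_t(\cdot|h_t)\big)\le\zeta$ for all $t$ and $h_t$.

**Assumption 2.** At every stage and history, each nonempty group $g_t^{-1}(k)$ has total propensity at least $\kappa$.

The groups are exact when $\zeta=0$. Individual treatments may have propensity zero, and the available treatments may vary arbitrarily with the history. Let $\mathcal M$ be the class of pairs $(P,\mu)$ satisfying both assumptions with $\zeta=0$.

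**Theorem 1** (Minimax regret). *Under Assumptions 1 and 2, the exact tournament with $\lambda=\lceil\kappa^{-T}\rceil$ satisfies*

$$\mathbb E\operatorname{Reg}(\widehat\pi)\le C\kappa^{-T}\Big(K^{2T}\sqrt{\frac{d+TM}n}+T\zeta\Big).$$

*If $T\ge2$, $K\ge3$, $\kappa\le1/4$ and $M\ge4$, then every learner, even one given the propensities, satisfies*

$$\sup_{\mathcal M}\mathbb E\operatorname{Reg}(\widehat\pi)\ge\frac1C\min\Big\{1,\sqrt{\frac{d+M}n}\Big\}.$$

The term $d$ is necessary even when the groups are known. For fixed $T,K,\kappa$, not knowing them therefore adds only order $M$ to the effective dimension. Our main result gives the rate attainable in polynomial time.

**Theorem 2** (Regret in polynomial time). *For fixed $T,K,\kappa$, FRET runs in time polynomial in $n,d,M$. Under Assumptions 1 and 2,*

$$\mathbb E\operatorname{Reg}(\widehat\pi)\le C\kappa^{-T}\Big(K^{2T}\sqrt{\frac{D\log(2n)}n}+T\zeta\Big),\qquad D=d+M+\sqrt{dM^T}.$$

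For $T=1$, $D$ is of order $d+M$, and the two upper bounds agree up to the logarithm. For $T\ge2$, $D$ is of order $d+\sqrt{dM^T}$. To show that the second term is necessary, we use the following unproved hypothesis.

**Assumption 3** (Noisy XOR conjecture). Fix $k\ge3$ and $\delta>0$. Let $m=m(N)$ be polynomially bounded, and let $\eta=\eta(N)\in(0,1/2]$ satisfy $m\eta^2\le N^{k/2-\delta}$ for large $N$. Draw $s$ uniformly from $\{\pm1\}^N$. Consider $m$ independent uniform $k$-subsets $S\subset[N]$, each carrying an independent sign with mean $\eta\prod_{i\in S}s_i$. No randomized polynomial-time test distinguishes these data from data with fair signs, with advantage at least $1/5$ for all large $N$.

For constant $\eta$, this is the usual sparse noisy parity assumption, which goes back to [19, 20]. For vanishing $\eta$, see [21] for low-degree evidence and [22] for the connection with tensor PCA.

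**Theorem 3** (Computational lower bound). *Suppose Assumption 3 holds. Fix $T\ge2$, $K\ge3$, $\kappa\le1/4$ and rationals $\alpha\ge0$, $\gamma>0$, $c>0$. Let $d=\lfloor M^\alpha\rfloor$ and $n=\lfloor M^\gamma\rfloor$. Every polynomial-time learner satisfies, for infinitely many $M$,*

$$\sup_{\mathcal M}\mathbb E\operatorname{Reg}(\widehat\pi)\ge\frac18\min\Big\{\frac12,\ M^{-c}\sqrt{\frac{\sqrt{dM^T}}n}\Big\}.$$

*The hard models use only baseline covariates and uniform randomization.*

In particular, worst-case regret of $1/16$ persists when $n\le M^{-2c}\sqrt{dM^T}$. This case uses Assumption 3 only with $\eta=1/2$.

## 5 Examples

**Finite covariates.** The table shows the sample size needed for a small fixed regret, ignoring subpolynomial factors, with fixed $K\ge3$ and $\kappa\le1/4$. Where the last two columns differ, necessity in the last column relies on Assumption 3.

| $T$ | $d$ | Combinations $dM^T$ | Any method | Polynomial time |
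|---|---|---|---|---|
| 2 | $1$ | $M^2$ | $M$ | $M$ |
| 2 | $M$ | $M^3$ | $M$ | $M^{3/2}$ |
| 3 | $1$ | $M^3$ | $M$ | $M^{3/2}$ |
| 3 | $M$ | $M^4$ | $M$ | $M^2$ |
| 3 | $M^3$ | $M^6$ | $M^3$ | $M^3$ |

Without covariates, the gap first appears at three stages. With individualization, it already appears at two.

**Continuous covariates.** The allowance $\zeta$ lets us discretize smooth models.

**Corollary 1.** *Let $T\ge2$ and $n\ge2$, and let the covariates lie in unit cubes of total dimension $q$. Suppose the groups are exact and Assumption 2 holds. Suppose also that changing the covariate history from $x$ to $x'$ changes each transition law by at most $\|x-x'\|_\infty^\beta$ in total variation, where $0<\beta\le1$ is known. For fixed $T,K,\kappa,q$, FRET on binned covariates has expected regret*

$$O\Big(\Big(\frac{\log n}n\Big)^{\frac\beta{2\beta+q}}+\Big(\frac{M^{T/2}\log n}n\Big)^{\frac{2\beta}{4\beta+q}}\Big).$$

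## 6 Discussion

For a fixed number of stages, unknown treatment groups have a small statistical cost. Under the noisy XOR conjecture, they can have a much larger computational cost, and one convex program attains the best possible exponents without propensity scores or separation.

FRET is a large semidefinite program, and we have not tested it numerically. It returns a randomized regime but no partition, since the partition need not be identifiable. We have not optimized the dependence on $T$, $K$ and $\kappa$, and our lower bounds do not cover $K=2$. A practical algorithm with the same guarantee remains to be found.

# Supplement

## A Additional details for the algorithm

The sequence form consists of nonnegative arrays satisfying $\omega_0=1$ and

$$\sum_{a_t}\omega_t(h_{t-1},x_t,a_t)=\omega_{t-1}(h_{t-1}).$$

Set $\pi_t=\omega_t/\omega_{t-1}$, with an arbitrary distribution where the denominator vanishes. Then $\omega^\pi=\omega_T$. The uniform regime lies in the relative interior of this polytope.

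Omit one value of each candidate variable. Products of the remaining indicators, on at most $2r$ distinct variables, form a basis of the polynomials of degree at most $2r$. For fixed $T,K$, this basis has polynomial size. In these coordinates, $\mathcal L$ is given by $L[1]=1$ and one linear matrix inequality. Its coordinates lie in $[-1,1]$, by (5) and Cauchy–Schwarz. The uniform distribution on candidates has a positive definite rational moment matrix, so it is an interior point with inner radius at least $2^{-\mathrm{poly}(n,d,M)}$.

The function $\min_L\Phi$ is concave and Lipschitz in $(\omega,L')$, and semidefinite programming evaluates it to any required accuracy. The ellipsoid method [23] therefore maximizes it to accuracy $1/n$ in polynomial time. Solving to higher accuracy and shrinking slightly toward the interior point gives an exactly feasible output.

## B Proof of theorems

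Let $\varepsilon_i$ be independent fair signs. We use the standard maximal inequality: for $J$ vectors $v\in[-1,1]^n$,

$$\mathbb E\max_v\sum_i\varepsilon_iv_i\le\sqrt{2n\log J}.\tag{6}$$

### B.1 Two lemmas used in both upper bounds

Let $\mathcal K$ be $\mathcal L_0$ for the exact tournament and $\mathcal L$ for FRET. Let $f^\circ$ be the candidate with labels $g_t(a)$ and with the probabilities $p_t$ rounded down to the grid. We identify $f^\circ$ with evaluation at $f^\circ$, which belongs to $\mathcal K$. Since $|\mathcal X_{t+1}|\le2d$,

$$f^\circ_t\le p_t,\qquad\sum_x|P_t(x|h_t)-f^\circ_t(x|h_t)|\le\zeta':=2\zeta+1/n.\tag{7}$$

Define

$$Z_1=\sup_{L\in\mathcal K}(\mathbb E-\mathbb E_n)L[\psi(f,f^\circ;O)],\qquad Z_2=\sup_{L\in\mathcal K}(\mathbb E_n-\mathbb E)L[\psi(f^\circ,f;O)].$$

**Lemma 1.** *If $(\widehat\pi,\widehat L)$ is within $1/n$ of the maximum in (4), then*

$$\operatorname{Reg}(\widehat\pi)\le\lambda(Z_1+Z_2)+7\lambda(T+1)(\zeta+1/n).$$

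*Proof.* For nonnegative numbers $P_t,f_t$,

$$\prod_tP_t-\prod_tf_t\le\sum_t(P_t-f_t)_+\prod_{s\ne t}P_s.\tag{8}$$

To see this, replace $f_t$ by $\min(f_t,P_t)$ and telescope.

Along a fixed trajectory, the difference of the two sides of (8) is local. By (5), we may apply any $L\in\mathcal K$. Multiply by $\omega^\pi$ and sum over trajectories with reward one. The terms on the right are nonnegative, so we may extend that sum to all trajectories. Summing out the coordinates after $x_{t+1}$ gives

$$\mathcal V_P(\pi)-L[\mathcal V_f(\pi)]\le\sum_{t=0}^T\mathbb E^\pi\sum_xL\big[(P_t-f_t)_+(x|H_t)\big],\tag{9}$$

where $\mathbb E^\pi$ is expectation under $P$ and $\pi$. The same calculation for $P$ and $p$, in both orders, gives $|\mathcal V_P(\pi)-\mathcal V_p(\pi)|\le(T+1)\zeta$ for every $\pi$.

Backward induction in the model $p$ gives, at each history, a nonempty group whose members are all optimal. Let $\pi^\circ_t$ be $\mu_t$ conditioned on that group. Then $\pi^\circ$ is optimal for $p$, so

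$$\operatorname{Reg}(\pi^\circ)\le2(T+1)\zeta.\tag{10}$$

Assumption 2 gives $\pi^\circ_t\le\mu_t/\kappa$. Hence $\mathbb E^{\pi^\circ}\varphi\le\lambda\mathbb E\varphi$ for nonnegative functions $\varphi$ of the trajectory.

Checking the cases $f^\circ_t>f_t$ and $f^\circ_t\le f_t$ gives the local inequality

$$(P_t-f_t)_+\le\mathbb I[f^\circ_t>f_t](P_t-f_t)+|P_t-f^\circ_t|.$$

Apply (9) to $\pi^\circ$, change the measure, and then use this inequality and (7). For every $L\in\mathcal K$,

$$\mathcal V_P(\pi^\circ)-L[\mathcal V_f(\pi^\circ)]\le\lambda\,\mathbb EL[\psi(f,f^\circ;O)]+\lambda(T+1)\zeta'.$$

It follows that

$$\min_L\Phi(\pi^\circ,f^\circ;L)\ge\mathcal V_P(\pi^\circ)-\lambda(T+1)\zeta'-\lambda Z_1.\tag{11}$$

Next, $L\big[\mathbb I[f_t>f^\circ_t]\big]\in[0,1]$ by (5). Thus (7) gives $\mathbb EL[\psi(f^\circ,f;O)]\le(T+1)\zeta'$ for every $L$. Since $\mathcal V_{f^\circ}\le\mathcal V_p$,

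$$\Phi(\widehat\pi,\widehat L;f^\circ)\le\mathcal V_P(\widehat\pi)+(T+1)\zeta+\lambda(T+1)\zeta'+\lambda Z_2.\tag{12}$$

By near-optimality, the left side of (12) is at least the left side of (11) minus $1/n$. Combining (10)–(12) proves the lemma. □

**Lemma 2.** *Each of $\psi(f,f^\circ;o)$ and $\psi(f^\circ,f;o)$ is a sum of at most $2K^{2T}$ terms of the form $2G_o(f)$, where*

$$G_o(f)=c_{x_{1:T+1}}(f)\prod_{s=1}^T\iota_{s,a_s}(f).$$

*Each $\iota_{s,a}$ is a $\{0,1\}$-valued function of at most one variable. Each $c_{x_{1:T+1}}$ is a sum of one-variable functions whose supremum norms add up to at most one.*

*Proof.* Split the $t$th summand of (3) according to the label sequences $k,k^\circ\in[K]^t$ that $f$ and $f^\circ$ assign to $a_{1:t}$. This gives $\sum_{t=0}^TK^{2t}\le2K^{2T}$ terms. Take $\iota_{s,a}=\mathbb I[z_{s,a}=k_s]\,\mathbb I[g_s(a)=k^\circ_s]$ for $s\le t$, and $\iota_{s,a}=1$ otherwise.

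Write $\theta_x=\theta_t(x|x_{1:t},k)$. Let $\theta^\circ_x$ be the fixed entry of $f^\circ$ at $(x,x_{1:t},k^\circ)$. In the two cases, $2c$ equals

$$\sum_x\mathbb I[\theta^\circ_x>\theta_x]\big(\mathbb I[x_{t+1}=x]-\theta_x\big)\quad\text{or}\quad\sum_x\mathbb I[\theta_x>\theta^\circ_x]\big(\mathbb I[x_{t+1}=x]-\theta^\circ_x\big).$$

In both, the $x$th summand depends only on $\theta_x$ and has absolute value at most $\mathbb I[x_{t+1}=x]+\theta^\circ_x$. These bounds sum to at most two. □

Symmetrization and Lemma 2 now give, for $j=1,2$,

$$\mathbb EZ_j\le\frac{8K^{2T}}n\,\mathfrak R(\mathcal K),\qquad\mathfrak R(\mathcal K)=\max_G\max_{o_1,\dots,o_n}\mathbb E\sup_{L\in\mathcal K}\sum_i\varepsilon_iL[G_{o_i}].\tag{13}$$

### B.2 Proof of Theorem 1

**Upper bound.** For each $f$, the array $o\mapsto G_o(f)$ is a product of $[-1,1]$-valued functions of $x_{1:T+1},a_1,\dots,a_T$. It is therefore a convex combination of at most $2^{2d+TM}$ products of sign functions. By (6), $\mathfrak R(\mathcal L_0)\le\sqrt{2n(2d+TM)}$. Lemma 1 and (13) give the upper bound.

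**From learning to testing.** Let $T\ge2$, $K\ge3$ and $\kappa\le1/4$. Take a set $\mathcal U$ of size $\lfloor M/4\rfloor$, a nonempty set $\mathcal S$ of covariate paths, and sign functions $s_0$ on $\mathcal S$ and $s_1,\dots,s_T$ on $\mathcal U$.

A *parity sample* consists of a uniform point $(x,u_1,\dots,u_T)\in\mathcal S\times\mathcal U^T$ and a sign $b$ with conditional mean $\eta s_0(x)\prod_ts_t(u_t)$. In a *null sample*, $b$ is an independent fair sign.

**Lemma 3.** *A learner with worst-case expected regret $R$ over $\mathcal M$ yields a test that uses $n$ samples and calls the learner once. The test accepts null samples with probability at most $1/2$. For all sign functions, it accepts parity samples with probability at least $1-2R/\eta$.*

*Proof.* Identify $4|\mathcal U|$ treatments with triples $a=(u,\sigma,e)\in\mathcal U\times\{\pm1\}\times\{0,1\}$, and set $\chi_t(a)=\sigma s_t(u)$. Assign these treatments uniformly at every stage. Any remaining treatments have propensity zero, $e=2$ and $\sigma=\chi_t=1$.

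For $e^*\in\{0,1\}$, let the covariate path be uniform on $\mathcal S$ regardless of treatment. Extend $s_0$ by one outside $\mathcal S$, and set

$$P_T(1|h_T)=\frac12+\frac\eta2\,\mathbb I[e(a_1)=e^*]\,s_0(x_{1:T})\prod_t\chi_t(a_t).$$

The first stage has three groups, of propensities $1/4$, $1/4$ and $1/2$. Each later stage has two groups of propensity $1/2$. So this model belongs to $\mathcal M$.

The optimal value is $(1+\eta)/2$: choose $e(a_1)=e^*$, and use the last treatment to make the product positive. Consequently every regime satisfies

$$\operatorname{Reg}(\pi)\ge\frac\eta2\,{\Pr}^\pi\big(e(A_1)\ne e^*\big).\tag{14}$$

The test draws $e^*$ uniformly. It turns each sample into a patient by drawing independent uniform $\sigma_t,e_t$. It sets $2Y-1=b\prod_t\sigma_t$ if $e_1=e^*$, and draws a fair $Y$ otherwise. It then runs the learner, simulates one first-stage decision from the learned regime, and accepts if $e(A_1)=e^*$.

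With parity samples, the patients follow the model above, and (14) gives the claimed acceptance probability. With null samples, the patients are independent of $e^*$, so the test accepts with probability at most $1/2$. □

**The term $M$.** Take $|\mathcal S|=1$, $s_0=1$, and independent uniform signs $s_t(u)$. Put $\nu=|\mathcal U|$ and $\eta=\min\{1/2,\sqrt{\nu/(2n)}\}$. Let $\rho_1,\dots,\rho_T$ be independent averages of $\nu$ fair signs. The chi-squared divergence of the parity mixture from the null satisfies

$$1+\chi^2=\mathbb E\Big(1+\eta^2\prod_t\rho_t\Big)^n\le\mathbb E\exp\Big(\frac{n^2\eta^4\rho_2^2}{2\nu}\Big)\le\Big(1-\frac{n^2\eta^4}{\nu^2}\Big)^{-1/2}<\frac54.$$

The first inequality uses $1+y\le e^y$, $\mathbb Ee^{y\rho_1}\le e^{y^2/(2\nu)}$ and $|\rho_t|\le1$. The second uses $e^{y^2/2}=\mathbb Ee^{yg}$ for a standard normal $g$, followed by the same bound for $\rho_2$.

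The total variation distance is thus at most $\frac12\sqrt{\chi^2}\le1/4$. Lemma 3 gives $1/2-2R/\eta\le1/4$, so $R\ge\eta/8$.

**The term $d$.** Keep the same treatment assignment and let the covariate path be uniform on all $d$ values. Set

$$P_T(1|h_T)=\tfrac12\big(1+\eta s_0(x_{1:T})\sigma(a_T)\big),\qquad\eta=\min\big\{\tfrac12,\tfrac14\sqrt{d/n}\big\}.$$

The groups are now known, and the regret is $\eta\Pr^\pi(\sigma(A_T)\ne s_0(X_{1:T}))$.

Flipping one value of $s_0$ gives two laws of the data with Kullback–Leibler divergence

$$\frac nd\,\eta\log\frac{1+\eta}{1-\eta}\le\frac{3n\eta^2}d\le\frac3{16}.$$

By Pinsker's inequality, their total variation distance is below $1/3$. Under a uniform prior on $s_0$, the error probability on each path is therefore at least $1/3$. Hence $R\ge\eta/3$. The two lower bounds together prove the theorem. □

### B.3 Proof of Theorem 2

The running time was established in Appendix A. It remains to bound $\mathfrak R(\mathcal L)$.

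For disjoint finite sets $U,V,W$, let $\mathcal C$ consist of the arrays $F$ for which there are Euclidean vectors $\xi_u,\xi_v,\xi_w,\xi_{uv},\xi_{uw},\xi_{vw}$ of norm at most one with

$$\begin{gathered}F(u,v,w)=\langle\xi_w,\xi_{uv}\rangle=\langle\xi_v,\xi_{uw}\rangle=\langle\xi_u,\xi_{vw}\rangle,\\ \langle\xi_{uv},\xi_{u'v'}\rangle=\langle\xi_{uv'},\xi_{u'v}\rangle.\end{gathered}\tag{15}$$

**Lemma 4.** *Let $D_0\ge\max\{|U|,|V|,|W|,\sqrt{|U||V||W|}\}$. For any $n$ triples, with repetitions allowed,*

$$\mathbb E\sup_{F\in\mathcal C}\sum_i\varepsilon_iF(u_i,v_i,w_i)\le C\sqrt{nD_0\log(2n)}.$$

The proof separates frequent pairs as in [11, 12], treats them as in [24], reweights by degrees as in [13], and iterates a matrix inequality as in [26]. We use two standard facts.

- *Grothendieck's inequality.* For a real matrix $(b_{jl})$, the supremum of $\sum b_{jl}\langle y_j,y'_l\rangle$ over vectors of norm at most one is at most twice its maximum over scalar signs.
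- *Matrix Khintchine inequality* [25, Theorem 4.1.1]. For $m_1\times m_2$ matrices $B_j$, $\mathbb E\|\sum_j\varepsilon_jB_j\|$ is at most $\sqrt{2\log(m_1+m_2)}$ times the larger of the operator norms of their horizontal and vertical concatenations.

*Proof.* If $n\le D_0$, use $|F|\le1$. Otherwise put $\tau=n/D_0$.

*Step 1: frequent pairs.* At most $D_0$ pairs $(u,w)$ occur more than $\tau$ times. On the corresponding indices, write $F=\langle\xi_v,\xi_{uw}\rangle$. Grothendieck's inequality and (6), with at most $2^{2D_0}$ sign patterns, bound their contribution by $C\sqrt{nD_0}$. Treat the remaining indices whose pair $(v,w)$ occurs more than $\tau$ times in the same way. Among the indices now left, every pair $(u,w)$ and every pair $(v,w)$ occurs at most $\tau$ times.

*Step 2: reduction to a matrix.* Divide these indices into buckets, each having a common $w$ and size at most $b=\lceil n/|W|\rceil\le2n/|W|$. At most $2|W|$ buckets are needed. Let $\mathcal Q$ be the set of ordered pairs of distinct indices in a common bucket, so that $|\mathcal Q|\le nb$.

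Write $y_{ij}=(u_i,v_j)$. By Cauchy–Schwarz and (15), the remaining sum $S_F$ satisfies

$$S_F^2\le2|W|\sum_{\text{buckets }I}\Big\|\sum_{i\in I}\varepsilon_i\xi_{u_iv_i}\Big\|^2\le2|W|\Big(n+\sum_{(i,j)\in\mathcal Q}\varepsilon_i\varepsilon_j\langle\xi_{y_{ij}},\xi_{y_{ji}}\rangle\Big).$$

For $y\in U\times V$, define

$$\Gamma(y)=\Delta+\#\{(i,j)\in\mathcal Q:y_{ij}=y\},\qquad\Delta=\frac{nb}{|U||V|}\ge\tau^2.$$

Then $\sum_y\Gamma(y)\le2nb$. Let $B_{ij}$ be the square matrix indexed by $U\times V$ whose only nonzero entry is $(\Gamma(y_{ij})\Gamma(y_{ji}))^{-1/2}$, in position $(y_{ij},y_{ji})$. Put $B=\sum_{\mathcal Q}\varepsilon_i\varepsilon_jB_{ij}$. Evaluating its quadratic form on the vectors $\sqrt{\Gamma(y)}\,\xi_y$ gives

$$\sup_FS_F^2\le2|W|\big(n+2nb\|B\|\big)\le2nD_0+8n^2\|B\|.\tag{16}$$

*Step 3: the norm of $B$.* For a set $J$ of indices, let $B_J$ retain the terms with $i\in J$ and $j\notin J$. For a uniformly random $J$, we have $B=4\mathbb E_JB_J$. It suffices to bound $\mathbb E\|B_J\|$ for each fixed $J$.

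The signs inside and outside $J$ are independent. Apply the matrix Khintchine inequality to one family, and then apply it to the other family in each of the two concatenations. All dimensions involved are at most $n^3$. This bounds $\mathbb E\|B_J\|$ by $C\log(2n)$ times the largest norm of four matrices. These have entries $B_{ij}(y,y')$, with each of $i,j$ attached to either the row index $y$ or the column index $y'$.

- With rows $y$ and columns $(y',i,j)$, the rows have disjoint supports. Row $y$ has at most $\Gamma(y)$ nonzero entries, each with square at most $1/(\Gamma(y)\Delta)$. The norm is at most $\Delta^{-1/2}$.
- With rows $(y,i,j)$ and columns $y'$, the same bound holds because $\mathcal Q$ is symmetric.
- With rows $(y,i)$ and columns $(y',j)$, a row determines $(v_j,w_j)$ and a column determines $(v_i,w_i)$. Each row and column thus has at most $\tau$ nonzero entries. The entries are at most $1/\Delta$, so the norm is at most $\tau/\Delta$.
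- With rows $(y,j)$ and columns $(y',i)$, the same argument applies to the pairs $(u,w)$.

Since $\Delta\ge\tau^2$, all four norms are at most $1/\tau=D_0/n$. Hence $\mathbb E\|B\|\le CD_0\log(2n)/n$. Inequality (16) and Jensen's inequality finish the proof. □

We now apply Lemma 4. The coordinates $x_{1:T+1},a_1,\dots,a_T$ take $2d,M,\dots,M$ values. Put $\Pi=2dM^T$, and combine the coordinates into three blocks as follows.

- If $2d>\sqrt\Pi$, let $U$ index $x_{1:T+1}$, let $V$ index all the treatments, and let $W$ be a single point.
- Otherwise, take the largest $j$ with $2dM^j\le\sqrt\Pi$. Let $U$ index $(x_{1:T+1},a_{1:j})$, let $W$ index $a_{j+1}$, and let $V$ index the remaining treatments.

In both cases $|V|\le\sqrt\Pi$, and $D_0=2D$ is admissible.

A term from Lemma 2 factors along these blocks as $G_o=\varphi_u\varphi_v\varphi_w$. Fix $L\in\mathcal L$. Give the polynomials of degree at most $r$ the inner product $L[\varphi\varphi']$, after taking the quotient by vectors of norm zero. By (5), the norm of a local function is at most its supremum norm.

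By Lemma 2, any product of one or two of $\varphi_u,\varphi_v,\varphi_w$ is a sum of functions of at most $T+1$ variables whose supremum norms total at most one. Its norm is therefore at most one. Taking $\xi_u=\varphi_u$, $\xi_{uv}=\varphi_u\varphi_v$, and so on, gives (15) for the array $L[G_o]$.

Thus $\mathfrak R(\mathcal L)\le C\sqrt{nD\log(2n)}$. Lemma 1 and (13) prove the theorem. □

### B.4 Proof of Theorem 3

Let $\eta=\min\{1/2,M^{-c}(dM^T)^{1/4}n^{-1/2}\}$. Suppose a polynomial-time learner has worst-case expected regret at most $\eta/8$ for all large $M$.

Choose an integer $i\ge\max\{2,1/c\}$, and set $j=\lfloor\alpha i\rfloor$ and $k=iT+j$. Given a $k$-XOR problem on $N$ variables, form $k$ disjoint blocks of size $N_0=\lfloor N/k\rfloor$. Set $M=4N_0^i$. Then $N_0^j\le d$.

Keep the samples having exactly one index in each block. Each sample is kept with probability bounded below by a constant depending on $k$. For a suitable $m=O(n)$, at least $n$ of the $m$ samples are therefore kept with probability $1-o(1)$. If fewer are kept, reject.

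Use the first $j$ indices of a kept sample as a baseline covariate in $\mathcal S=[N_0]^j$. Use each following run of $i$ indices as a point $u_t\in\mathcal U=[N_0]^i$. Let $s_0,\dots,s_T$ be the corresponding products of secret signs. The kept samples are exactly parity samples in the planted case and null samples otherwise. Since $4$ divides $M$, the design in Lemma 3 is uniform on all treatments. That lemma gives a polynomial-time test with advantage at least $1/4-o(1)$.

On the other hand, $\alpha i<j+1$ and $ci\ge1$ give

$$m\eta^2=O\big(M^{(\alpha+T)/2-2c}\big)=O\big(N^{(k+1)/2-2}\big)\le N^{k/2-1}$$

for large $N$. This contradicts Assumption 3. □

### B.5 Proof of Corollary 1

Let $\epsilon$ be the sum of the two rates in the statement. We may assume $\epsilon<1$. Divide each axis into $\lceil\epsilon^{-1/\beta}\rceil$ equal intervals, so that $d\le2^q\epsilon^{-q/\beta}$. Let $p_t$ be the law of the next bin, or of the reward, when the past covariates lie at their bin centers. Given any full history, the true law of that quantity is within $\epsilon$ of $p_t$.

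The law of the binned data factors as in (1), with transitions $\bar P_t$ and propensities $\bar\mu_t$ that are averages over full histories. On histories of probability zero, use $p_t$ and any propensities satisfying Assumption 2. Averaging preserves both assumptions, with $\zeta=\epsilon$. The choice of $\epsilon$ gives $D\log(2n)/n=O(\epsilon^2)$. Theorem 2 therefore gives expected regret $O(\epsilon)$ in the model $\bar P$, and hence in the model $p$.

Finally, value functions lie in $[0,1]$, so each step of backward induction adds at most $\epsilon$ to the discrepancy between the true model and $p$. Both the optimal value and the value of any regime based on bins thus differ by at most $(T+1)\epsilon$ between the two models. The true expected regret is $O(\epsilon)$. □
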